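\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathcal I}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[SGD with low rank noise]{Stochastic gradient descent with low rank noise\\ {\small Long time behavior and minimum selection in continuous time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In overparametrized learning, the noise of stochastic gradient descent (SGD) has low rank and vanishes on a manifold $N$ of global minimizers. We determine the long time behavior of continuous time SGD with such noise, for compact $N$ and under bracket and confinement conditions. It is governed by the Lyapunov exponent $\lambda:N\to\R$ of the linearized dynamics. If $\lambda$ is negative somewhere, SGD converges almost surely, and its limit has a density comparable to the negative part of $\lambda$. Otherwise, an invariant distribution outside $N$ exists if and only if $\int_N1/\lambda<\infty$, and then it attracts every initial condition outside $N$.

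At a non-degenerate critical learning rate, the invariant distributions collapse onto the flattest minimizer if $\dim N\le2$. If $\dim N\geq3$, they do not collapse and the transition is discontinuous. Just below the critical rate, SGD selects the flattest minimizer, and we find limit laws for the selected point and for the time which the selection takes.
\end{abstract}

\maketitle

\section{Introduction}

Training a model with parameters $\theta\in\R^m$ usually means minimizing an average $f=\frac1\ell\sum_{i=1}^\ell f_i$ of non-negative losses, one for each data point. In each step, SGD with learning rate $\eta$ follows the negative gradient of a randomly chosen summand. Its standard continuous time model \cite{LTE} is the It\^o equation
\begin{equation}\label{eq intro}
\d\theta_t=-\nabla f(\theta_t)\,\d t+\sqrt{\eta\,\Sigma(\theta_t)}\,\d B_t,\qquad \Sigma=\frac1\ell\sum_{i=1}^\ell(\nabla f_i-\nabla f)\otimes(\nabla f_i-\nabla f).
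\end{equation}
In overparametrized problems, this noise differs from thermal noise in two ways. It vanishes on the manifold $N=\{f=0\}$ of global minimizers, and its rank is much smaller than $m$.

Wojtowytsch \cite{W} isolated the first feature by replacing $\Sigma$ with a multiple of $f\,I$. Above a critical learning rate, that model has an explicit invariant density $c\,f^\alpha$. As $\eta$ decreases to the critical value, the density collapses to a measure on $N$ which favors flat minimizers. Two questions were left open there: whether SGD converges to its invariant distribution in the overparametrized case, and what happens for noise of low rank.

We answer both questions. No explicit density is available for general noise. Its role is taken by the Lyapunov exponent $\lambda_\eta(x)$ of the linearization of \eqref{eq intro} at $x\in N$, in the directions normal to $N$. There are two regimes.
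\begin{enumerate}
\item $\min\lambda_\eta<0$. Then $\theta_t$ converges almost surely to a global minimizer, whatever other critical points $f$ has. The limit has a density on $N$ comparable to $\max(-\lambda_\eta,0)$.
\item $\min\lambda_\eta\ge0$. Then $\theta_t$ is recurrent in $\R^m\setminus N$. It has an invariant distribution there exactly if $\int_N1/\lambda_\eta<\infty$, and in that case its law converges in total variation.
\end{enumerate}
The passage between the regimes depends on $n=\dim N$. Suppose that the last stable minimizer $x_*$ loses its stability in a non-degenerate way at $\eta=\eta_c$. As $\eta\searrow\eta_c$, the fraction of time for which the loss exceeds a fixed level is of order
\[
\sqrt{\eta-\eta_c}\quad\text{if }n=1,\qquad \frac1{|\log(\eta-\eta_c)|}\quad\text{if }n=2,\qquad 1\quad\text{if }n\ge3.
\]
In the dimensions relevant to learning, the invariant distributions therefore do \emph{not} collapse. The collapse in \cite{W} is due to a degeneracy of isotropic noise, for which all minimizers lose stability at once. Flat minimum selection occurs on the other side of the threshold. As $\eta\nearrow\eta_c$, the limit of SGD lies within $O(\sqrt{\eta_c-\eta})$ of $x_*$ and has a universal parabolic profile. For $n\ge3$, reaching it takes an asymptotically exponentially distributed time of order $(\eta_c-\eta)^{-1-n/2}$.

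The mechanism is as follows. Close to $N$, the motion along $N$ freezes, and the logarithm of the distance to $N$ behaves like a Brownian motion with drift $\lambda_\eta(x)$. An excursion towards an unstable point $x$ thus lasts for a mean time of order $1/\lambda_\eta(x)$. At $\eta_c$, this is of order $|x-x_*|^{-2}$, which is integrable exactly if $n\geq3$. The main work is to show that the excursions are spread over $N$ with a density which stays regular arbitrarily close to $N$, uniformly as $\lambda_\eta$ changes sign.

The results are stated in Section \ref{section results}, and their limitations are discussed in Section \ref{section conclusion}. The appendices contain the proofs.

\subsection{Context}

Dynamical stability was proposed as a selection principle for SGD in \cite{WME}. The closest result in machine learning is due to Chemnitz and Engel \cite{CE}. They show for discrete time SGD that the sign of the Lyapunov exponent decides whether a minimizer belongs to the support of the limit. Their theorem is local and does not address global convergence, the law of the limit, or the zeros of the exponent. Gess and Heydecker \cite{GH} use a log-drift and a Cram\'er exponent to analyze loss spikes in a shallow network.

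Global results exist in other settings. These include small learning rates with non-vanishing noise \cite{AIMM,LWA}, linear least squares \cite{SP} and diagonal linear networks \cite{PPF}. The degenerate Fokker--Planck equation of \eqref{eq intro} is studied in \cite{BBI}, with partial results on its long time behavior.

Our method descends from Baxendale and Stroock \cite{BS}, who construct Lyapunov functions from the eigenfunctions associated with moment Lyapunov exponents. For an isolated fixed point, Baxendale \cite{B91,B94} showed that the sign of $\lambda$ separates transience, null recurrence and positive recurrence, and that the invariant distribution emerges continuously. Freidlin and Koralov \cite{FK} treat invariant surfaces on which the diffusion is ergodic, and Koralov and Liu \cite{KL} obtain sharp asymptotics of the invariant density near repelling hypersurfaces. In those works, each surface has a single exponent. Here every point of $N$ is fixed, and the exponent varies along $N$ and passes through zero. The criterion $\int1/\lambda<\infty$ is reminiscent of Bose--Einstein condensation and of Kingman's model of selection and mutation \cite{K}.

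\subsection{Notation and conventions}

We write $a^\pm=\max(\pm a,0)$, and $a\asymp b$ if $ca\le b\le Ca$ for positive constants $c,C$, which may change from line to line. The area measure on $N$ is $\d x$, the normal space at $x\in N$ is $E_x$, and $\Pi$ is the nearest point projection onto $N$. We set $M=\R^m\setminus N$. Vector fields are \emph{bracket generating} on a set if they and their iterated Lie brackets span the tangent space at each of its points. The initial condition $\theta_0\in M$ is fixed but arbitrary.

\section{Stochastic gradient descent with low rank noise in continuous time}\label{section results}

\subsection{The SDE model}

Let $f:\R^m\to[0,\infty)$ and $\sigma_1,\dots,\sigma_\ell:\R^m\to\R^m$ be smooth. We consider
\begin{equation}\label{eq sde}
\d\theta_t=-\nabla f(\theta_t)\,\d t+\sqrt\eta\,\sum_j\sigma_j(\theta_t)\,\d B^j_t,
\end{equation}
with generator $L=L_\eta=-\nabla f\cdot\nabla+\frac\eta2\,\Sigma:D^2$, where $\Sigma=\sum_j\sigma_j\otimes\sigma_j$. Equation \eqref{eq intro} corresponds to $\sigma_j=\ell^{-1/2}\nabla(f_j-f)$. The learning rate ranges over a compact interval $\I\subset(0,\infty)$. The following assumptions are in force in all theorems.
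\begin{enumerate}[label=(A\arabic*)]
\item $N=\{f=0\}$ is a compact manifold of dimension $n\ge1$ and co-dimension $k\ge2$. On $N$, the fields $\sigma_j$ vanish and $D^2f$ has rank $k$.
\item The fields $\sigma_j$ are bracket generating on $M$. For each $x\in N$, the linear fields $z\mapsto A_j(x)z$ are bracket generating on $E_x\setminus\{0\}$, where $A_j(x)z$ is the normal component of $D\sigma_j(x)z$.
\item There is a $C^2$-function $V\ge0$ with $V(\theta)\to\infty$ and $\sup_{\eta\in\I}L_\eta V(\theta)\to-\infty$ as $|\theta|\to\infty$.
\end{enumerate}
The geometry in (A1) is that of \cite{W}. Condition (A2) replaces isotropy and allows $\Sigma$ to have low rank everywhere, see Section \ref{section examples}. Condition (A3) prevents escape to infinity.

\subsection{The Lyapunov exponent as a measure of flatness}

For $x\in N$, let $H(x)=D^2f(x)|_{E_x}$ and consider the linear equation
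\[
\d z_t=-H(x)z_t\,\d t+\sqrt\eta\,\sum_jA_j(x)z_t\,\d B_t^j,\qquad z_0\in E_x\setminus\{0\}.
\]
Its Lyapunov exponent and its moment Lyapunov exponents are
\[
\lambda_\eta(x)=\lim_{t\to\infty}\frac1t\log|z_t|\quad\text{a.s.},\qquad \Lambda(p)=\Lambda_{\eta,x}(p)=\lim_{t\to\infty}\frac1t\log\E|z_t|^p.
\]

\begin{lemma}\label{lemma exponents}
These limits exist, do not depend on $z_0$, and are smooth in $(\eta,x,p)$. We have $\Lambda(0)=0$, $\Lambda'(0)=\lambda_\eta(x)$ and $\Lambda''>0$. The smooth function $p\mapsto\Lambda(p)/p$ has a unique zero $-\kappa_\eta(x)$. The function $\kappa$ is smooth, and $\lambda$ is the product of $\kappa$ and a smooth positive function.
\end{lemma}

We regard $x$ as flat if $\lambda_\eta(x)$ is low. Remark \ref{remark trace} compares this notion with the trace of the Hessian. We set
\[
J(\eta)=\int_N\frac{\d x}{|\lambda_\eta(x)|}\in(0,\infty].
\]

\subsection{Convergence to a minimizer or to the invariant distribution}

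Fix $0<\eps<\sup f$ and let $T_\eps=\sup\{t:f(\theta_t)>\eps\}$, with $\sup\emptyset=0$. This is the time at which the last loss spike ends.

\begin{theorem}\label{theorem transient}
Assume that $\min_N\lambda_\eta<0$.
\begin{enumerate}
\item Almost surely, $\theta_t$ converges to a point $\theta_\infty\in N$, and $\frac1t\log f(\theta_t)\to2\lambda_\eta(\theta_\infty)<0$.
\item The law of $\theta_\infty$ has a density on $N$ which lies between two positive multiples of $\lambda_\eta^-$.
\item $\E T_\eps<\infty$ if and only if $J(\eta)<\infty$. In particular, $\E T_\eps=\infty$ if $\lambda_\eta$ takes both signs on a connected component of $N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theorem recurrent}
Assume that $\min_N\lambda_\eta\ge0$. Then $\theta_t$ almost surely visits every non-empty open set at arbitrarily large times. Up to a factor, there is a unique invariant Radon measure on $M$. Its Lebesgue density is smooth and positive, and near $N$ it is comparable to
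\[
\dist(\theta,N)^{\kappa_\eta(\Pi\theta)-k}.
\]
\begin{enumerate}
\item If $J(\eta)<\infty$, the measure can be normalized to a distribution $\pi_\eta$, and the law of $\theta_t$ converges to $\pi_\eta$ in total variation.
\item If $J(\eta)=\infty$, the measure is infinite, and $\dist(\theta_t,\{\lambda_\eta=0\})\to0$ in probability.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{appendix long time}.

\begin{remark}
For $f=\frac12|U|^2$ with $U:\R^m\to\R^k$, the fields $U_ae_b$ satisfy (A2) and give $\Sigma=2fI$, the model of \cite{W} with noise parameter one. Under (A3), Theorem \ref{theorem recurrent} thus gives convergence to the distribution $c\,f^{-1-1/\eta}$ found there. The linearized equation has the stationary density $(z^THz)^{-1-1/\eta}$, whence $\kappa_\eta\equiv k-2-2/\eta$. In particular, $\lambda_\eta$ vanishes identically at the critical learning rate of that model.
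\end{remark}

\subsection{Flat minimum selection}

We now consider a non-degenerate loss of stability at an interior point $\eta_c$ of $\I$.
\begin{enumerate}[label=(A\arabic*),start=4]
\item The function $\lambda_{\eta_c}$ is non-negative and vanishes at a single point $x_*\in N$. Its Hessian $Q$ at $x_*$ is positive definite, and $\partial_\eta\lambda_{\eta}(x_*)>0$ at $\eta=\eta_c$.
\end{enumerate}
We write $\delta=|\min_N\lambda_\eta|$, so that $\delta\asymp|\eta-\eta_c|$ near $\eta_c$.

\begin{theorem}\label{theorem above}
Assume (A4) and let $\eta\searrow\eta_c$. Then
\[
\pi_\eta(\{f>\eps\})\asymp\begin{cases}\sqrt\delta&n=1\\ 1/|\log\delta|&n=2\\ 1&n\ge3.\end{cases}
\]
If $n\le2$, then $\pi_\eta$ converges weakly to the point mass at $x_*$. If $n\ge3$, then $\pi_{\eta_c}$ exists and $\pi_\eta\to\pi_{\eta_c}$ in total variation. In particular, the limit gives no mass to $N$.
\end{theorem}

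For $n\geq3$, the long time limit of $\P(f(\theta_t)>\eps)$ therefore jumps from zero to a positive value at $\eta_c$.

Below $\eta_c$, only the exact limiting profile requires a further condition. If $\sigma_j$ is a gradient, as in \eqref{eq intro}, then $D\sigma_j(x)$ is symmetric and annihilates $T_xN$, so its range lies in $E_x$. The tangential part of the noise is then of second order:
\[
D\Pi(x_*+z)\,\sigma_j(x_*+z)=b_j(z)+O(|z|^3),\qquad z\in E_{x_*},
\]
with a quadratic map $b_j:E_{x_*}\to T_{x_*}N$. We ask that the bracket condition is already met at this order.
\begin{enumerate}[label=(A\arabic*),start=5]
\item The $\sigma_j$ are gradients, and the fields $\widehat X_j(z,\xi)=(A_j(x_*)z,\,b_j(z))$ are bracket generating on $(E_{x_*}\setminus\{0\})\times T_{x_*}N$.
\end{enumerate}

\begin{theorem}\label{theorem below}
Assume (A4) and let $\eta\nearrow\eta_c$. Let $\mu_c$ be the invariant Radon measure on $M$ at $\eta_c$, normalized to have mass one if $n\ge3$. Let $\mathcal E$ be exponentially distributed with mean one. There are numbers $\tau_\eta\asymp\delta^{-1-n/2}$ such that the following holds.
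\begin{enumerate}
\item $|\theta_\infty-x_*|\le C\sqrt\delta$ almost surely.
\item For $0\le g\in C_c^\infty(M)$, we have $\tau_\eta^{-1}\int_0^\infty g(\theta_t)\,\d t\to\mu_c(g)\,\mathcal E$ in law.
\item If $n\ge3$, then $T_\eps/\tau_\eta\to\mathcal E$ in law.
\item Assume also (A5). Then $\delta^{1+n/2}\tau_\eta$ has a positive limit which does not depend on $\theta_0$. If $\mathrm{pr}$ is the orthogonal projection onto $T_{x_*}N$, the law of $(2\delta)^{-1/2}Q^{1/2}\,\mathrm{pr}(\theta_\infty-x_*)$ converges in total variation to
\[
\frac{n+2}{2\omega_n}\,\big(1-|y|^2\big)^+\,\d y,
\]
where $\omega_n$ is the volume of the unit ball in $\R^n$.
\end{enumerate}
\end{theorem}

Selection thus suffers from a curse of dimensionality: for $n\geq 3$, locating $x_*$ to accuracy $r$ by tuning the learning rate takes a time of order $r^{-n-2}$. The proofs are in Appendix \ref{appendix flat}.

\subsection{Least squares problems}\label{section examples}

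Let $U:\R^m\to\R^k$ be smooth, with $0$ a regular value and $N=U^{-1}(0)$ compact and non-empty. In the following two models, $\Sigma$ is the exact covariance of the gradient estimator and has rank at most $k$.
\begin{itemize}
\item[(P)] There are $k$ data points with residuals $U_a$, and each enters the batch an independent Poisson$(1/k)$ number of times. Then $f=\frac1{2k}|U|^2$ and $\sigma_a=k^{-1/2}U_a\nabla U_a$.
\item[(G)] The loss of a sample $\zeta$ is $\frac12(\zeta\cdot U)^2$. Here $\zeta$ is standard Gaussian in $\R^k$, or is drawn as in \eqref{eq intro} from a finite data set with the same moments up to order four. Then $f=\frac12|U|^2$ and $\Sigma=DU^T(|U|^2I+U\otimes U)DU$. We take $\sigma_j=\sqrt2\,DU^TS_jU$, where $(S_j)$ is the standard orthonormal basis of the symmetric matrices.
\end{itemize}

\begin{lemma}\label{lemma brackets}
In model (P), assume that the Gram matrix $DU\,DU^T$ is irreducible at every point of $N$. Then the following holds in both models.
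\begin{enumerate}
\item The second condition in (A2) is satisfied.
\item The first condition in (A2) is satisfied for all $U$ in a residual set for the Whitney $C^\infty$-topology.
\item (A5) is satisfied if the vectors $\nabla U_a$ and $[\nabla U_a,\nabla U_b]$ span $\R^m$ at $x_*$.
\end{enumerate}
\end{lemma}

The same irreducibility condition appears in \cite{CE}.

\begin{remark}\label{remark trace}
In model (G), It\^o's formula shows that $\lambda_\eta(x)$ is an average over unit vectors $\omega\in E_x$ of
\begin{equation}\label{eq furstenberg}
-a+\frac\eta2\big(a\tr H+|H\omega|^2-4a^2\big),\qquad a=\omega^TH\omega.
\end{equation}
Since $a^2\le|H\omega|^2\le a\|H\|$, we have $\lambda_\eta(x)<0$ if $\tr H+\|H\|<2/\eta$, and $\lambda_\eta(x)>0$ if $\tr H-3\|H\|>2/\eta$. Hence $x_*$ minimizes $\tr D^2f$ on $N$ up to an error of at most $4\max_N\|D^2f\|$.
\end{remark}

\begin{example}\label{example}
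For all $k\ge4$ and $1\le n\le\binom k2$, there are problems of type (G) on $\R^{n+k}$ which satisfy (A1)--(A5). The rank of the noise can thus be as small as $\sqrt{2m}$. The construction is given in Appendix \ref{appendix examples}.
\end{example}

\section{Conclusion}\label{section conclusion}

For continuous time SGD with bracket generating noise of machine learning type, we have shown the following.
\begin{enumerate}
\item One function on $N$, the Lyapunov exponent, decides whether SGD converges and determines the law of the limit up to bounded factors.
\item If $\dim N\geq3$, a non-degenerate loss of stability is a discontinuous transition.
\item The flattest minimizer is selected just below the critical learning rate, on a time scale whose exponent grows linearly with $\dim N$.
\end{enumerate}

Our theorems concern the SDE. The discrete algorithm has its own Lyapunov exponent, and we expect a similar picture for it, but our density estimates rely on hypoellipticity and do not transfer. As in \cite{W}, the set of minimizers is compact, which is not the case for most neural networks. We have verified the bracket conditions for the models (P) and (G), and not for specific architectures. Finally, our constants are not explicit and may depend badly on the dimension and on the barriers of $f$.

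\appendix

\section{Estimates close to the manifold of minimizers}\label{appendix estimates}

All constants in this appendix are uniform in $\eta\in\I$. We often omit the index $\eta$.

\subsection{Preliminaries}

Close to $N$, we write
\[
\theta=x+e^{-s}\omega,\qquad x\in N,\quad\omega\in\mathbb S_x=\{z\in E_x:|z|=1\}.
\]
We call $\{s\ge s_0\}$ the \emph{collar}. The number $s_0$ is large, and in particular the collar contains neither $\theta_0$ nor a point of $\{f\geq\eps\}$.

We have $L=\frac\eta2\sum_jX_j^2+X_0$, where $X_j=\sigma_j\cdot\nabla$ and $X_0=-(\nabla f+\frac\eta2\sum_jD\sigma_j\,\sigma_j)\cdot\nabla$. All these fields vanish on $N$. By Taylor's formula, each differs from its normal linearization $X_j^0$ by $e^{-s}$ times a field whose coefficients with respect to $\partial_x,\partial_\omega,\partial_s$ are smooth in $(\eta,x,\omega,e^{-s})$ up to $e^{-s}=0$.

Densities and adjoints are taken with respect to a smooth positive measure on $M$ which equals $\d x\,\d\omega\,\d s$ on the collar. There it is comparable to $e^{ks}\,\d\theta$. We obtain
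\begin{equation}\label{eq expansion}
L=L^0+e^{-s}L',\qquad L^*=L^{0*}+e^{-s}L'',
\end{equation}
where $L'$ and $L''$ are second order operators with bounded coefficients. The operator $L^0$ generates the linearized equation. It acts on each cylinder $\{x\}\times\mathbb S_x\times\R$ separately and commutes with translations in $s$.

By \eqref{eq expansion} and (A3), the process reaches neither $N$ nor infinity in finite time. By (A3), it returns to a fixed ball at arbitrarily large times. The manifolds $M$, $M\setminus\{\theta_0\}$ and $\mathbb S_x$ are connected since $k\ge2$. Let $P_t$ be the semigroup and $G=\int_0^\infty P_t\,\d t$. For bounded continuous $g$, the function $P_tg$ is jointly continuous in $(\eta,\theta)$.

We use three classical facts. In the first two, $\mathcal L=\sum_{j\geq1} Y_j^2+Y_0+c$ has smooth coefficients, and the $Y_j$ with $j\ge1$ are bracket generating.
\begin{enumerate}[label=(F\arabic*)]
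\item \cite{H} $\mathcal L$ satisfies local subelliptic estimates, with constants that are stable under $C^\infty$-small changes of the coefficients. In particular, if $\mathcal Lu=g$ is smooth, then so is $u$. Each $C^j$-norm of $u$ on a compact set is bounded by the $L^1$-norm of $u$ and a $C^{j'}$-norm of $g$ on a neighborhood.
\item \cite{Bony} If $u\ge0$ and $\mathcal Lu\le0$ on a connected open set, then $u>0$ or $u\equiv0$.
\item \cite{ADR,Kl,MT} By (A2) and the support theorem, $P_t$ is strong Feller on $M$ and charges every non-empty open set. Such a process is either transient or Harris recurrent. If it is transient, then $G1_K$ is bounded for compact $K\subset M$, and almost surely the process leaves $K$ for good. If it is recurrent, then up to a factor there is a unique non-zero Radon measure $\mu$ with $\mu P_t\le\mu$ for all $t$, and $\mu$ is invariant. If $\mu$ is finite, $P_t(\theta,\cdot)$ converges to $\mu/\mu(M)$ in total variation. Otherwise, $P_t(\theta,A)\to0$ whenever $\mu(A)<\infty$.
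\end{enumerate}

\subsection{The linearized equation}

\begin{proof}[Proof of Lemma \ref{lemma exponents}]
Define $L_p$ on $\mathbb S_x$ by $L^0(e^{-ps}\phi)=e^{-ps}L_p\phi$. By (A2), this is an operator as in (F1). It has an algebraically simple principal eigenvalue, with smooth positive eigenfunctions $\phi_p$ of $L_p$ and $\phi_p^*$ of $L_p^*$, and this eigenvalue is $\Lambda(p)$ \cite{AOP}. We normalize by $\int\phi_p^*\,\d\omega=\int\phi_p\phi_p^*\,\d\omega=1$, so that $\phi_0=1$. Then
\begin{equation}\label{eq eigenfunctions}
F_p=e^{-ps}\phi_p\quad\text{and}\quad F_p^*=e^{ps}\phi_p^*\quad\text{satisfy}\quad L^0F_p=\Lambda(p)F_p,\quad L^{0*}F_p^*=\Lambda(p)F^*_p.
\end{equation}

{\bf Smoothness.} The eigenvalue is locally bounded in $(\eta,x,p)$ by the maximum principle. By (F1), the eigenfunctions with integral one are locally precompact in $C^\infty$. Limits are non-negative eigenfunctions and hence principal, so the eigenpair is continuous in the parameters. By the Fredholm alternative,
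\[
(\psi,\nu)\mapsto\Big((L_p-\Lambda(p))\psi-\nu\phi_p,\ \int\psi\,\d\omega\Big)
\]
is a bijection of $C^\infty\times\R$. By (F1) and compactness, its inverse is locally uniformly bounded in every Sobolev norm. Applying the inverse to difference quotients of the eigenvalue equation gives, inductively, derivatives of all orders in the parameters. The same applies to $\phi_p^*$.

{\bf Convexity.} Let $u=\partial_p\log F_p=-s+\partial_p\log\phi_p$ and $\widetilde L=F_p^{-1}(L^0-\Lambda(p))F_p$. Differentiating the identity $L^0\log F_p+\frac\eta2\sum_j(X_j^0\log F_p)^2=\Lambda(p)$ gives
\[
\widetilde Lu=\Lambda'(p),\qquad\widetilde L\,\partial_pu+\eta\sum_j(X_j^0u)^2=\Lambda''(p).
\]
For $p=0$, the first identity and It\^o's formula show that $\lambda=\Lambda'(0)$. The terms of the second identity do not depend on $s$. Integrating it against $\phi_p\phi_p^*$ gives $\Lambda''(p)=\eta\int\sum_j(X_j^0u)^2\phi_p\phi_p^*\,\d\omega$. This is positive by (A2), since $u$ is not constant.

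{\bf The zero.} By (A2) and the support theorem, the events $\{|z_1|>2\}$ and $\{|z_1|<1/2\}$ have probability at least $c>0$ whenever $|z_0|=1$. Starting from a minimum point of $\phi_p$, we get $e^{\Lambda(p)}\ge c\,2^{|p|}$. Thus $\Lambda(p)/p=\int_0^1\Lambda'(tp)\,\d t$ takes both signs. It has positive derivative and equals $\lambda$ at $p=0$. The remaining claims follow.
\end{proof}

We record that $\tilde s=s-\partial_p\phi_p|_{p=0}$ satisfies
\begin{equation}\label{eq corrected depth}
\tilde s=s+O(1),\qquad L^0\tilde s=-\lambda(x).
\end{equation}

\subsection{Barriers}

The zeros of $\Lambda$ are $0$ and $-\kappa$. The smaller one is $p_0=-\kappa^+$, and we set
\[
w=F^*_{p_0}\asymp e^{-\kappa^+(x)\,s}.
\]
This function solves $L^{0*}w=0$, but it is not differentiable in $x$ where $\kappa$ changes sign. We smooth it on a scale which shrinks with the distance to $N$.

\begin{lemma}\label{lemma barriers}
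If $s_0$ is large, there are smooth functions $W^\pm$ and $Z$ on the collar and, for each $S>s_0$, a smooth function $\Theta_S$ on $\{s_0\le s\le S\}$ such that
\begin{gather*}
W^\pm\asymp w,\qquad Z\asymp sw,\qquad\Theta_S\asymp Ssw,\\
L^*W^+<0<L^*W^-,\qquad L^*Z<0,\qquad L^*\Theta_S\le-cw,
\end{gather*}
with constants independent of $S$. The inequalities also hold for $L^{0*}$. Analogous functions exist for $L$, with $w$ replaced by $e^{-\kappa^-(x)s}$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $\zeta$ be smooth with $\zeta(t)=t^+$ for $|t|\ge1$, and set
\[
P(x,s)=-e^{-s/2}\zeta\big(e^{s/2}\kappa(x)\big),\qquad W_i=\partial_p^iF_p^*\big|_{p=P(x,s)},\quad i=0,1,2.
\]
The functions $P-p_0$, $\partial_sP$ and $\partial_s^2P$ are $O(e^{-s/2})$. Moreover $\partial_xP$ and $\partial_x\partial_sP$ are bounded, and $\partial_x^2P=O(e^{s/2})$. In particular,
\[
W_0=(1+o(1))w,\qquad W_1=(s+O(1))w,\qquad W_2=(s^2+O(s))w.
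\]
Each derivative in $p$ costs at most a factor $Cs$. In \eqref{eq expansion}, derivatives in $x$ occur only in the term with the factor $e^{-s}$. Hence \eqref{eq eigenfunctions} gives
\[
L^*W_i=\partial_p^i\big(\Lambda(p)F_p^*\big)\big|_{p=p_0}+O(\mathcal R),\qquad\mathcal R=s^4e^{-s/2}w.
\]
Let $a=\Lambda'(p_0)$ and $b=\Lambda''(p_0)\ge c$. We have $a\le0$, because $p_0$ is the smaller zero of a convex function. Up to errors $O(\mathcal R)$,
\[
L^*W_0=0,\qquad L^*W_1=aw,\qquad L^*W_2=\big(b+2a(s+O(1))\big)w.
\]

{\bf Step 2.} Choose a smooth function $p_1(\eta,x)$ with $p_0-\frac13\le p_1\le p_0-\frac14$. Then $\Lambda(p_1)\ge c$. For large $s$, the function $K=F_{p_1}^*$ therefore satisfies
\[
K\le Ce^{-s/4}w,\qquad L^*K\ge cK\ge ce^{-s/3}w.
\]
The last expression dominates $\mathcal R$. We take
\[
W^\pm=W_0\mp K,\qquad Z=W_1-K,\qquad\Theta_S=4SZ-W_2.
\]
Then $L^*Z<aw\le0$, and
\[
L^*\Theta_S\le a\big(4S-2s+O(1)\big)w-bw+O(\mathcal R)\le-\tfrac b2w.
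\]
The other claims for $L^*$ are immediate, and the same computation applies to $L^{0*}$. For $L$, replace $F_p^*$, $\Lambda(p)$ and $\kappa$ by $F_{-p}$, $\Lambda(-p)$ and $-\kappa$.
\end{proof}

If $L^*u\ge0$, then $u/Z$ has no positive interior maximum, because $L^*Z<0$. This gives the following \emph{comparison principle}. If $L^*u\ge0$ on $\{s_1\le s\le S\}$ with $s_1\geq s_0$, and $u\le0$ on the boundary, then $u\le0$. For $S=\infty$, the boundary condition at $S$ may be replaced by $u\le Cw$, since $w/Z\to0$. The same holds for $L^{0*}$ on a single cylinder.

\begin{lemma}\label{lemma hitting}
Let $h_\eta(\theta)$ be the probability that the process started at $\theta$ ever enters $\{f>\eps\}$. On the collar, $h_\eta\asymp e^{-\kappa^-(x)s}$.
\end{lemma}

\begin{proof}
The function $h$ is positive and lower semi-continuous in $(\eta,\theta)$, so it is bounded below on $\{s=s_0\}$. It is thus comparable to the probability $\tilde h$ of reaching $\{s=s_0\}$. We use the barriers for $L$. Optional stopping for the positive supersolution $W^+$ gives $\tilde h\le CW^+$. For $\beta>0$, the subsolution $W^--\beta Z$ is negative on $\{s=S\}$ if $S$ is large. Stopping at the exit from $\{s_0<s<S\}$ gives $W^--\beta Z\le C\tilde h$. Now let $\beta\to0$.
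\end{proof}

If $\min\lambda<0$, then $h$ is not identically one, so the process is transient. If $\min\lambda\ge0$, then $h\ge c$ on the collar, so by L\'evy's zero-one law the process is outside the collar at arbitrarily large times. It also keeps returning to a fixed ball. By continuity of paths, it visits a fixed compact subset of $M$ at arbitrarily large times. Thus \emph{the process is recurrent if and only if $\min\lambda\ge0$}.

\subsection{The occupation density}

Fix $0\le\chi\in C_c^\infty(M)$ with $\chi\not\equiv0$. In the recurrent case, let $\mu_\eta$ be the invariant measure with $\mu_\eta(\chi)=1$. In the transient case, let
\[
\tau_\eta=G\chi(\theta_0),\qquad\mu_\eta=\tau_\eta^{-1}G(\theta_0,\cdot).
\]
In both cases, the density $\rho_\eta$ of $\mu_\eta$ solves $L^*\rho_\eta=0$ on $M\setminus\{\theta_0\}$.

\begin{lemma}\label{lemma density}
The following holds uniformly in $\eta\in\I$.
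\begin{enumerate}
\item The measures $\mu_\eta$ are bounded on compact subsets of $M$, and $\mu_\eta(\{|\theta|>R\})\to0$ as $R\to\infty$.
\item On compact subsets of $M\setminus\{\theta_0\}$, the densities $\rho_\eta$ are bounded below, and bounded with all derivatives.
\item On the collar, $\rho_\eta\asymp e^{-\kappa^+(x)s}$.
\end{enumerate}
If the process is recurrent at $\eta'$ and $\eta\to\eta'$, then $\mu_\eta\to\mu_{\eta'}$ vaguely and $\rho_\eta\to\rho_{\eta'}$ locally uniformly on $M\setminus\{\theta_0\}$.
\end{lemma}

\begin{proof}
{\bf Step 1: Compactness.} For $0<\alpha\le1$, let $\mu_{\eta,\alpha}$ be the multiple of $\int_0^\infty e^{-\alpha t}P_t(\theta_0,\cdot)\,\d t$ with $\mu_{\eta,\alpha}(\chi)=1$. It is finite, it satisfies $\mu_{\eta,\alpha}P_t\le e^{\alpha t}\mu_{\eta,\alpha}$, and its density solves $L^*\rho_{\eta,\alpha}=\alpha\rho_{\eta,\alpha}$ away from $\theta_0$. For compact $K\subset M$,
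\[
\mu_{\eta,\alpha}(K)\,\inf_{\I\times K}P_1\chi\le e,
\]
and the infimum is positive. By (F1), the densities are uniformly bounded in $C^\infty_{loc}(M\setminus\{\theta_0\})$.

The inequality $\mu P_t\le e^{\alpha t}\mu$ passes to vague limits in $(\eta,\alpha)$, because $P_tg$ is non-negative and jointly continuous for $0\leq g\in C_c(M)$. Hence $\mu_{\eta,\alpha}\to\mu_\eta$ as $\alpha\to0$, by (F3) in the recurrent case and by monotone convergence in the transient case.

Likewise, any limit point $\mu$ of $\mu_\eta$ as $\eta\to\eta'$ satisfies $\mu(\chi)=1$ and $\mu P_t\le\mu$ for the semigroup at $\eta'$. If that process is recurrent, then $\mu=\mu_{\eta'}$, which proves the last claim. In any case $\mu$ charges all non-empty open sets, so its density is positive by (F2). This gives the lower bound in (2).

{\bf Step 2: Infinity.} We may assume that $V$ vanishes on a ball containing $N$ and $\theta_0$. Then $LV\le C1_K-\Phi$ for a compact set $K\subset M$ and a continuous function $\Phi\ge0$ which tends to infinity as $|\theta|\to\infty$. Dynkin's formula gives $\mu_{\eta,\alpha}(\Phi)\le C\mu_{\eta,\alpha}(K)\le C$. Hence $\mu_\eta(\Phi)\le C$, which completes the proof of (1).

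{\bf Step 3: The collar.} By (2), we have $cW^-\le\rho_\eta$ on $\{s=s_0\}$. The comparison principle extends this inequality to the collar.

For the upper bound, choose $C$ independent of $(\eta,\alpha)$ such that $u=\rho_{\eta,\alpha}-CW^+$ is negative on $\{s=s_0\}$. On the collar, $L^*u\ge\alpha u$. Approximating $t\mapsto t^+$ by smooth convex functions, we obtain Kato's inequality $L^*u^+\ge\alpha u^+$ in the sense of distributions. Let $\psi\geq 0$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Testing with $\psi(s-j)$ gives
\[
\alpha\int u^+\psi(s-j)\le\int u^+L\big[\psi(s-j)\big]\le C\mu_{\eta,\alpha}(\{s\ge j\})\to0\qquad\text{as }j\to\infty.
\]
Thus $\rho_{\eta,\alpha}\le CW^+$, and we let $\alpha\to0$.
\end{proof}

\section{Proof of Theorems \ref{theorem transient} and \ref{theorem recurrent}: Long time behavior}\label{appendix long time}

\begin{proof}[Proof of Theorem \ref{theorem recurrent}]
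Recurrence was shown after Lemma \ref{lemma hitting}. The density is smooth and positive by (F1) and (F2), and Lemma \ref{lemma density} gives its behavior near $N$. The complement of the collar has finite measure. For $A\subseteq N$,
\begin{equation}\label{eq mass}
\mu_\eta(\{x\in A,\ s\ge s_0\})\asymp\int_A\int_{s_0}^\infty e^{-\kappa(x)s}\,\d s\,\d x\asymp\int_A\frac{\d x}{\lambda_\eta(x)}.
\end{equation}
So $\mu_\eta$ is finite if and only if $J(\eta)<\infty$, and the complement of any neighborhood of $\{\lambda_\eta=0\}$ has finite measure. Both conclusions now follow from (F3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem transient}]
{\bf Step 1: Convergence.} The process leaves each compact subset of $M$ for good, but keeps returning to a fixed ball. Its paths are continuous, so $\dist(\theta_t,N)\to0$. Since $\rho_\eta$ is bounded on the collar,
\[
\E\int_0^\infty e^{-s_t}\,1_{\{s_t\ge s_0\}}\,\d t<\infty.
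\]
Extend $\Pi$ from the collar to a smooth compactly supported map. By \eqref{eq expansion}, the drift of $\Pi(\theta_t)$ has finite expected total variation on $[0,\infty)$, and its martingale part is bounded in $L^2$. Thus $\theta_t$ converges to some $\theta_\infty\in N$.

By \eqref{eq corrected depth}, the process $\tilde s_t$ eventually has drift $-\lambda(x_t)+O(e^{-s_t})$ and bounded diffusion coefficients. Hence $s_t/t\to-\lambda(\theta_\infty)$. As $f\asymp e^{-2s}$, this is the rate in (1). Its sign follows from the next step.

{\bf Step 2: The law of the limit.} Let $g\in C^\infty(N)$, and let $\Psi$ be smooth and non-decreasing with $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$. For large $S$, the function $g_S=g(x)\Psi(\tilde s/S)$, extended by zero, is smooth and bounded on $M$. By \eqref{eq expansion} and \eqref{eq corrected depth},
\[
Lg_S=-\frac{g\lambda}S\,\Psi'(\tilde s/S)+O(S^{-2})\,1_{\{S\le\tilde s\le2S\}}+O(e^{-s})\,1_{\{\tilde s\ge S\}}.
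\]
This function is $\mu_\eta$-integrable. Moreover $g_S(\theta_0)=0$ and $g_S(\theta_t)\to g(\theta_\infty)$. Dynkin's formula therefore gives
\[
\E g(\theta_\infty)=\tau_\eta\Big(-\int_Ng\lambda\,q_S\,\d x+O(1/S)\Big),\qquad q_S(x)=\iint\frac{\Psi'(\tilde s/S)}S\,\rho_\eta\,\d s\,\d\omega.
\]
Set $v_\eta=\rho_\eta/w$, so that $v_\eta\asymp1$. The functions $q_S$ are uniformly bounded and tend to zero where $\lambda>0$. Where $\lambda<0$, we have $w=\phi_0^*$, so $q_S(x)$ is an average of $v_\eta(x,\cdot,\cdot)$ over $\{S\le\tilde s\le2S\}$. Taking a weak-$*$ limit $q_\eta$ along a sequence $S\to\infty$, we find that
\begin{equation}\label{eq limit law}
\P(\theta_\infty\in\d x)=\tau_\eta\,q_\eta(x)\,\lambda_\eta^-(x)\,\d x,\qquad\liminf_{s\to\infty}\min_\omega v_\eta\le q_\eta\le\limsup_{s\to\infty}\max_\omega v_\eta,
\end{equation}
where the bounds hold almost everywhere on $\{\lambda_\eta<0\}$. This proves (2).

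{\bf Step 3: The last spike.} By the Markov property, $\P(T_\eps>t)=\E h_\eta(\theta_t)$, so $\E T_\eps=\tau_\eta\,\mu_\eta(h_\eta)$. Lemmas \ref{lemma hitting} and \ref{lemma density} give
\begin{equation}\label{eq product}
h_\eta\,\rho_\eta\asymp e^{-|\kappa_\eta(x)|s}
\end{equation}
on the collar. This is integrable if and only if $J(\eta)<\infty$.

If $\lambda$ takes both signs on a component of $N$, join $\{\lambda<0\}$ to $\{\lambda>0\}$ by a tube of parallel curves. On each curve, $\lambda$ is Lipschitz and has a zero, so $1/|\lambda|$ is not integrable. Hence $J(\eta)=\infty$ by Fubini's theorem.
\end{proof}

\section{Proofs concerning flat minimum selection}\label{appendix flat}

We assume (A4) and take $\eta$ close to $\eta_c$. By the Morse lemma with parameters, there are coordinates $y$ on a neighborhood of $x_*$, depending smoothly on $\eta$, in which $\lambda_\eta=|y|^2\pm\delta$. The sign is that of $\eta-\eta_c$. Outside this neighborhood, $\lambda_\eta\ge c$. We scale $\chi$ such that $\mu_c(\chi)=1$, so that $\mu_{\eta_c}=\mu_c$.

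\begin{proof}[Proof of Theorem \ref{theorem above}]
Lemma \ref{lemma density} shows that $\mu_\eta(\{f>\eps\})\asymp1$. By \eqref{eq mass},
\[
\mu_\eta(M)\asymp J(\eta)\asymp\int_0^1\frac{r^{n-1}}{\delta+r^2}\,\d r.
\]
This is of order $\delta^{-1/2}$, $|\log\delta|$ and $1$ for $n=1$, $n=2$ and $n\ge3$ respectively, which proves the first claim. The mass of $\mu_\eta$ outside any neighborhood of $x_*$ stays bounded. For $n\le2$, the distributions $\pi_\eta$ therefore concentrate at $x_*$.

Let $n\ge3$. Uniformly in $\eta\ge\eta_c$,
\[
\mu_\eta(\{s\ge s_1\})\le C\int_{s_1}^\infty\int_Ne^{-cs\lambda_\eta}\,\d x\,\d s\le C\int_{s_1}^\infty s^{-n/2}\,\d s,
\]
which tends to zero as $s_1\to\infty$. The mass near infinity is uniformly small as well. In the recurrent case $\mu_\eta$ does not depend on $\theta_0$, so $\rho_\eta\to\rho_{\eta_c}$ locally uniformly on all of $M$. Hence $\mu_\eta\to\mu_{\eta_c}$ in total variation.
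\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem below}, (1)--(3)]
{\bf Step 1: Location and time scale.} By \eqref{eq limit law}, the limit lies in $\{\lambda_\eta<0\}$, which is contained in a ball of radius $C\sqrt\delta$ around $x_*$. Since \eqref{eq limit law} has mass one and $q_\eta\asymp1$ uniformly,
\[
\tau_\eta^{-1}\asymp\int_N\lambda_\eta^-\,\d x\asymp\delta^{1+n/2}.
\]

{\bf Step 2: Occupation times.} Let $0\le g\in C_c^\infty(M)$ with $g\not\equiv0$. By Lemma \ref{lemma density}, $Gg(\theta_0)/\tau_\eta\to\mu_c(g)>0$. In particular, $\sup Gg\to\infty$. By the strong Markov property, the function $u_\eta=Gg/\sup Gg$ attains its maximum $1$ on the support of $g$. It solves $Lu_\eta=-g/\sup Gg$. By (F1), the family $u_\eta$ is precompact in $C^\infty_{loc}(M)$, and by (F2), applied to $1-u$, every limit $u$ is identically one. Thus $Gg/\tau_\eta\to\mu_c(g)$ locally uniformly.

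The moments $m_j(\theta)=\E_\theta(\int_0^\infty g(\theta_t)\,\d t)^j$ satisfy Kac's formula $m_j=j\,G(g\,m_{j-1})$. By induction, $m_j/\tau_\eta^j\to j!\,\mu_c(g)^j$ locally uniformly. These moments determine the law of $\mu_c(g)\mathcal E$, so (2) follows.

{\bf Step 3: Very deep excursions do not return.} From now on, let $n\ge3$. For $s\ge1$,
\begin{equation}\label{eq laplace}
\int_Ne^{-|\kappa_\eta|s}\,\d x\le Ce^{-cs}+C\int_0^\infty e^{-cs|t-\delta|}\,t^{n/2-1}\,\d t\le C\big(s^{-n/2}+\delta^{n/2-1}s^{-1}\big).
\end{equation}
Let $S=\delta^{-3}$, and let $t_S$ be the hitting time of $\{s=S\}$. Then $\P(t_S<T_\eps)=\E[h_\eta(\theta_{t_S});\,t_S<\infty]$.

By \eqref{eq expansion}, there is a fixed $t_0>0$ with the following property. With conditional probability at least $\frac12$, during $[t_S,t_S+t_0]$ the coordinate $s$ moves by at most $1$ and $x$ moves by at most $1/S$. On this event, $h_\eta(\theta_t)\ge c\,h_\eta(\theta_{t_S})$ by Lemma \ref{lemma hitting}. Using \eqref{eq product} and \eqref{eq laplace}, we get
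\[
\P(t_S<T_\eps)\le C\tau_\eta\,\mu_\eta\big(h_\eta1_{\{|s-S|\le1\}}\big)\le C\delta^{-1-n/2}\big(\delta^{3n/2}+\delta^{n/2+2}\big)\le C\delta.
\]

{\bf Step 4: The last spike.} Let $g\in C_c^\infty(M;[0,1])$ equal one on $\{|\theta|\le R\}\setminus\{s>s_1\}$. Outside the event of Step 3,
\[
\Big|T_\eps-\int_0^\infty g(\theta_t)\,\d t\Big|\le\int_{T_\eps}^\infty g(\theta_t)\,\d t+\int_0^{T_\eps}\big(1_{\{|\theta_t|>R\}}+1_{\{s_1\le s_t\le S\}}\big)\,\d t.
\]
By the Markov property, \eqref{eq product} and \eqref{eq laplace}, the expectation of the right hand side, divided by $\tau_\eta$, is at most
\[
\mu_\eta\big(g(1-h_\eta)\big)+\mu_\eta(\{|\theta|>R\})+C\big(s_1^{1-n/2}+\delta^{n/2-1}\log S\big).
\]
We have $h_{\eta_c}\equiv1$ by recurrence. By joint lower semi-continuity, $h_\eta\to1$ locally uniformly, so the first term tends to zero. The upper limit of the whole expression as $\eta\nearrow\eta_c$ is thus arbitrarily small if $R$ and $s_1$ are large. At the same time, $\mu_c(g)$ is arbitrarily close to $\mu_c(M)=1$. Now (3) follows from (2).
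\end{proof}

For the profile, two-sided bounds on $v_\eta=\rho_\eta/w$ do not suffice. We need continuity at a point of $N$, where the equation no longer smooths in the tangential directions.

\begin{lemma}\label{lemma continuity}
Assume (A4) and (A5). There is $q_*>0$, independent of $\theta_0$, such that $v_\eta(x,\omega,s)\to q_*$ uniformly in $\omega$ as $(\eta,x,s)\to(\eta_c,x_*,\infty)$.
\end{lemma}

\begin{proof}
We work in a chart $O$ around $x_*$, with an orthonormal frame of the normal bundle.

{\bf Step 1: Scale invariant estimates.} The fields $X_j$ are gradients, and so is $X_0$, since $D\sigma_j\,\sigma_j=\frac12\nabla|\sigma_j|^2$. Their $x$-components thus vanish to second order on $N$. Hence $L^*$ is a polynomial of degree two in the fields
\begin{equation}\label{eq frame}
e^{-2s}\partial_x,\qquad\partial_\omega,\qquad\partial_s,
\end{equation}
with coefficients that are smooth in $(\eta,x,\omega,e^{-s})$. Each term of $L^*-L^{0*}$ contains the field $e^{-2s}\partial_x$ or has a coefficient $O(e^{-s})$.

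Around a point $(x_1,s_1)$, we substitute $x=x_1+e^{-2s_1}\xi$ and $e^{-s}\omega=e^{-s_1}z$. As $(x_1,s_1)\to(x_*,\infty)$, the fields $X_j$ converge to $\widehat X_j$ in $C^\infty_{loc}$. After shrinking $O$ and increasing $s_0$, (A5) allows us to apply (F1) uniformly on the boxes $\{|\xi|\le1,\ |s-s_1|\le1\}$. On such a box, $w$ varies by a bounded factor and $\rho_\eta\le Cw$. For every product $\mathcal D$ of the fields \eqref{eq frame}, we conclude that
\begin{equation}\label{eq derivatives}
|\mathcal D\rho_\eta|\le C_{\mathcal D}\,w\qquad\text{for }x\in O,\ s\ge s_0.
\end{equation}

{\bf Step 2: A tangential H\"older estimate.} Let $\beta\in C_c^\infty(O)$ equal one near $x_*$. For small $e\in\R^n\setminus\{0\}$, set $S=|e|^{-1/2}$ and
\[
u(x,\omega,s)=\rho_\eta(x+\beta(x)e,\omega,s)-\rho_\eta(x,\omega,s),
\]
extended by zero for $x\notin O$. The shift changes the coefficients of $L^*$ with respect to \eqref{eq frame} by $O(|e|)$. For $s\le S$, it changes $w$ by a bounded factor. Therefore \eqref{eq derivatives} gives
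\[
|L^*u|\le C|e|\,w\qquad\text{on }\{s_0\le s\le S\}.
\]
On $\{s=s_0\}$ we have $|u|\le C|e|$. On $\{s=S\}$ we have $|u|\le Cw\le C|e|\,\Theta_S$. We apply the comparison principle to $\pm u-C|e|\,\Theta_S$ and obtain
\begin{equation}\label{eq holder}
|u|\le C|e|^{1/2}\,s\,w\qquad\text{for }s_0\le s\le|e|^{-1/2}.
\end{equation}

{\bf Step 3: Reduction to a single cylinder.} Consider a box as in Step 1, with $x_1$ near $x_*$ and $s_1$ large. In the rescaled variables, the function $\rho_\eta(\xi,\cdot)-\rho_\eta(0,\cdot)$ is $O(s_1\exp(-s_1)w)$ by \eqref{eq holder}. Its $C^6$-norm is $O(w)$ by \eqref{eq derivatives}. By interpolation, its $C^2$-norm is $O(\exp(-s_1/2)w)$. This bounds all derivatives of $\rho_\eta$ of order at most two which involve $\xi$. Since $L^*\rho_\eta=0$, Step 1 shows that
\begin{equation}\label{eq fibre}
|L^{0*}\rho_\eta|\le C\exp(-s/2)\,w\qquad\text{for $x$ near $x_*$ and large $s$.}
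\end{equation}
The function $K=F^*_{p_0-1/2}$ satisfies $L^{0*}K\ge cK$ and $K\asymp\exp(-s/2)w$. Thus $\rho_\eta+CK$ is a subsolution and $\rho_\eta-CK$ is a supersolution for $L^{0*}$. We compare them with multiples of the solution $w$ on the cylinder over $x$. For every constant $q$ and all large $s_1$, this gives
\begin{equation}\label{eq propagation}
\sup_{\omega,\ s\ge s_1}|v_\eta(x,\omega,s)-q|\le\sup_\omega|v_\eta(x,\omega,s_1)-q|+C\exp(-s_1/2).
\end{equation}

{\bf Step 4: A Liouville argument.} Let $(\eta,x)=(\eta_c,x_*)$, so that $w=\phi_0^*$. By \eqref{eq derivatives} and \eqref{eq fibre}, there are $s_j\to\infty$ such that $v_{\eta_c}(x_*,\cdot,s_j+\cdot)$ converges locally uniformly to a smooth function $\bar v\asymp1$ on $\mathbb S_{x_*}\times\R$ with $L^{0*}(\phi_0^*\bar v)=0$.

Since $\Lambda(0)=\Lambda'(0)=0$, the function $\bar s=\partial_pF_p^*|_{p=0}/\phi_0^*=s+O(1)$ solves the same equation, and so do the constants. By (F2), for $\gamma>0$ the maximum of $\bar v\mp\gamma\bar s$ over $\{\pm s\ge0\}$ is attained on $\{s=0\}$. Letting $\gamma\to0$, we see that $\bar v$ attains its global maximum on $\{s=0\}$. By (F2) again, $\bar v$ is a constant $q_*>0$. It is defined in terms of $\mu_c$ and so does not depend on $\theta_0$.

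For fixed $j$, Lemma \ref{lemma density} shows that $v_\eta(x,\cdot,s_j)\to v_{\eta_c}(x_*,\cdot,s_j)$ uniformly as $(\eta,x)\to(\eta_c,x_*)$. We use \eqref{eq propagation} with $q=q_*$ at the level $s_j$ and then let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem below}, (4)]
By Lemma \ref{lemma continuity} and \eqref{eq limit law}, the essential supremum of $|q_\eta-q_*|$ on $\{\lambda_\eta<0\}$ tends to zero. We use the variable $y=(2\delta)^{-1/2}Q^{1/2}\mathrm{pr}(x-x_*)$, in which this set stays bounded. Uniformly for bounded $y$,
\[
\lambda_\eta^-=\delta\big((1-|y|^2)^++o(1)\big),\qquad\d x=(1+o(1))\,\frac{(2\delta)^{n/2}}{\sqrt{\det Q}}\,\d y.
\]
We insert this into \eqref{eq limit law}, which has mass one. As $\int(1-|y|^2)^+\,\d y=2\omega_n/(n+2)$, the rescaled density converges in $L^1$ to the stated profile, and
\[
\delta^{1+n/2}\,\tau_\eta\to\frac{(n+2)\sqrt{\det Q}}{2^{1+n/2}\,\omega_n\,q_*}.\qedhere
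\]
\end{proof}

\section{Proofs concerning least squares problems}\label{appendix examples}

\begin{proof}[Proof of Lemma \ref{lemma brackets}]
{\bf The linear fields.} The vectors $g_a=\nabla U_a(x)$ form a basis of $E_x$. In model (G), the vectors $A_jz=\sqrt2\,DU^TS_jDUz$ span $E_x$ for every $z\neq0$.

In model (P), we have $A_az=k^{-1/2}(g_a\cdot z)g_a$. These vectors span $E_x$ if all $g_a\cdot z$ are non-zero, and we call such $z$ good. If $z\ne0$ is not good, irreducibility provides $a,b$ with $g_a\cdot z\ne0$, $g_b\cdot z=0$ and $g_a\cdot g_b\ne0$. Following the field $A_az$ for a short time then makes $g_b\cdot z$ non-zero. So every orbit in $E_x\setminus\{0\}$ contains a good point. For analytic fields, the dimension of the span of all brackets is constant along orbits \cite{Na}. This proves (1).

{\bf The model fields.} We rescale as in Step 1 of the proof of Lemma \ref{lemma continuity}, with $x_1=x_*$. Since $\nabla U_a$ is normal on $N$, the fields $e^{-s_1}\nabla U_a$ converge to $\widehat Y_a=(g_a,C_az)$ for some linear maps $C_a$. The bracket $[\widehat Y_a,\widehat Y_b]$ is the limit of $e^{-2s_1}[\nabla U_a,\nabla U_b]$, which is the constant field given by the tangential part of $[\nabla U_a,\nabla U_b](x_*)$. Under the assumption in (3), the $\widehat Y_a$ are therefore bracket generating.

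The fields $\widehat X_j$ and $\widehat Y_a$ span the same distribution where $z\ne0$ in model (G), and where $z$ is good in model (P). The orbit argument above completes the proof of (3).

{\bf Genericity.} In both models, multiples of $U_a\nabla U_a$ are among the noise fields. For $a\ne b$, write $X=U_a\nabla U_a$ and consider the following semi-algebraic conditions on the jet of $U$ at a point.
\begin{enumerate}[label=(\roman*)]
\item $U\ne0$, but $U_c\nabla U_c=0$ for all $c$.
\item $X\ne0$, and $X^lU_b=0$ for $l=0,\dots,m$.
\item $X\ne0$, and the vectors $\ad_X^j\nabla U_b$ with $j=0,\dots,2m$ do not span $\R^m$.
\end{enumerate}
Condition (i) has co-dimension at least $m+k-1$. Up to lower derivatives of $U_b$, we have $X^lU_b=D^lU_b[X,\dots,X]$ and $\ad_X^j\nabla U_b=D^{j+1}U_b[X,\dots,X,\cdot]$. For a fixed jet of $U_a$ with $X\neq0$, each of the lists in (ii) and (iii) is thus a surjective linear function of the jet of $U_b$. The two conditions have co-dimensions $m+1$ and $m+2$.

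All three co-dimensions exceed $m$. By Thom's transversality theorem, a residual set of maps $U$ satisfies none of the conditions at any point. For such $U$ and $\theta\in M$, choose $a$ with $X(\theta)\ne0$, any $b\ne a$, and the least $l$ with $X^lU_b(\theta)\ne0$. By the Leibniz rule, $\ad_X^{l+j}(U_b\nabla U_b)$ equals at $\theta$ a non-zero multiple of $\ad_X^j\nabla U_b$ plus a combination of the $\ad_X^i\nabla U_b$ with $i<j$. These brackets of noise fields span $\R^m$, which proves (2).
\end{proof}

\begin{proof}[Construction of Example \ref{example}]
Write $\theta=(\theta',\theta'')\in\R^{n+1}\times\R^{k-1}$. Let $\varphi$ be smooth, constant near $0$, negative on $[0,1)$, and equal to $t-1$ for $t\ge\frac12$. We set
\[
u(\theta)=\big(\varphi(|\theta'|),\theta''\big),\qquad U=\psi\,R\,u,
\]
with smooth maps $\psi:\R^m\to(0,\infty)$ and $R:\R^m\to SO(k)$. Then $N=S^n\times\{0\}$, and (A1) holds. We require that
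\begin{itemize}
\item $\psi|_N$ attains its minimum at a single point $x_*$, which is non-degenerate,
\item $R|_N$ is an immersion at $x_*$, which is possible as $n\le\dim SO(k)$, and
\item $\psi=|\theta|^{-1/2}$ and $R=I$ outside a ball.
\end{itemize}

At infinity, $\theta\cdot\nabla f=\frac12|\theta|+O(1)$ and $\tr\Sigma=O(1)$. Hence (A3) holds with $V=|\theta|^2$ for every $\I$.

On $N$, we have $H=\psi^2I$, and \eqref{eq furstenberg} gives
\[
\lambda_\eta=-\psi^2+\frac\eta2(k-3)\,\psi^4.
\]
So (A4) holds with $\eta_c=2/((k-3)\psi(x_*)^2)$.

On $N$, the vectors $\nabla u_a$ form an orthonormal normal frame whose tangential derivatives are tangential. For $v\in T_{x_*}N$, it follows that
\[
v\cdot[\nabla U_a,\nabla U_b]=\partial_v\nabla U_b\cdot\nabla U_a-\partial_v\nabla U_a\cdot\nabla U_b=2\psi^2\big((\partial_vR)R^T\big)_{ba}.
\]
If $v\neq0$, this is non-zero for some $a,b$. Thus the spanning condition of Lemma \ref{lemma brackets}(3) is met.

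This condition, (A1) and (A3) persist under small perturbations of $U$ in the Whitney topology. So does (A4), by the implicit function theorem, because the proof of Lemma \ref{lemma exponents} shows that $\lambda_\eta(x)$ is a smooth function of $\eta$ and $DU(x)DU(x)^T$. Residual sets are dense in this topology, so by Lemma \ref{lemma brackets} we can choose the perturbation such that (A2) holds as well.
\end{proof}

\end{document}
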